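# Structural Causal Bandits: Why Intervene on the Border?

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of which interventions a bandit agent must explore when it knows the causal diagram of its environment but not the mechanisms. Lee and Bareinboim answered it by showing that a set of variables is a possibly-optimal minimal intervention set (POMIS) exactly when it equals its own interventional border. The hard part is to build a model in which the border beats every competitor. We show that one rule suffices: each variable between the border and the reward forwards everything it receives, and the reward checks the copies. An intervention on these variables always freezes one copy of some coin flip while leaving another intact, so it fails the check at least half the time. The result is a short proof of the full theorem from the definitions, without do-calculus.

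## 1 Introduction

In a multi-armed bandit, an agent repeatedly chooses an action and learns from the reward. In a causal bandit, the actions are interventions on one system, so its causal structure ties their rewards together [Bareinboim et al., 2015, Lattimore et al., 2016]. Lee and Bareinboim [2018, Thm. 6] determined which sets of variables can be the best place to intervene, in any causal diagram with unobserved confounders. This is the main theorem of their paper and the basis of their enumeration algorithm.

Later work treats non-manipulable variables [Lee and Bareinboim, 2019], unknown diagrams [Elahi et al., 2024], and equivalence classes of diagrams and counterfactual actions [Park and Lee, 2026]. Bhatija et al. [2025] proposed a version for several rewards. Elahi et al. [2026] corrected it with a criterion computed by repeated latent projections. The simplest proof of the single-reward theorem that we know of is the original one, and we compare with it. We have not examined the supplementary proofs of these extensions.

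The difficulty lies in constructing a *witness*, a model in which the border is strictly best. The original proof builds one model per confounder. Each uses a three-coloring of that confounder's descendants and four-valued rules that test consistency and propagate an error symbol. These models are merged bitwise, extended to the rest of the graph with nearly degenerate noise, and modified again for confounders that leave the region. An unconfounded reward needs a separate construction. One must then show that every intervention inside the region disrupts some constituent model. This step is asserted there without argument, and it needs one, because an intervention can overwrite a test with a passing value.

Our contributions are as follows. (1) We give a single witness whose internal variables only concatenate their inputs. It needs no coloring, error symbol, merging, perturbation or base case. (2) We find the confounder that exposes a given intervention by a three-sentence cut argument. (3) We obtain the remaining comparisons between arms from one functional identity. Neither do-calculus nor the original minimality and subsumption propositions are needed.

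**Big picture.** The theorem and its definitions are due to Lee and Bareinboim. So are two ideas that we keep: rewarding agreement between signals sent from the two ends of a confounder, and bounding an arm by an average of border arms. Copying a confounder down a single chain appears in their examples and in one of Elahi et al. [2026]. Our simplification is to do no testing before the reward. It borrows the full-information protocol of distributed computing, in which relayed values are indexed by the paths they travel [Pease et al., 1980]. Our independence step is the reasoning behind the c-component factorization of Tian and Pearl [2002]. No result of these papers is assumed.

### Preliminaries: notation and causal models

Bold capitals denote sets of variables and bold lowercase letters their values. We write $\mathbf{x}[\mathbf{W}]$ for the restriction of $\mathbf{x}$ to $\mathbf{W}$. The parents of a set are denoted by $pa$, and its ancestors, including the set itself, by $An$.

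A structural causal model (SCM) [Pearl, 2000] has a finite set $\mathbf{V}$ of observed variables and a set of mutually independent exogenous variables. Each $V\in\mathbf{V}$ is a function of some other observed variables, its parents, and of a set $\mathbf{U}^V$ of exogenous variables. The model's diagram has an arrow into each variable from each of its parents, and these arrows form no cycle. It has a bidirected edge $A\leftrightarrow B$ when $\mathbf{U}^A\cap\mathbf{U}^B\ne\emptyset$. A model *conforms to* $G$ if $G$ is its diagram.

The intervention $do(\mathbf{x})$ replaces the functions of $\mathbf{X}$ by the constants $\mathbf{x}$. The graph $G_{\overline{\mathbf{X}}}$ is $G$ without the edges, directed or bidirected, that have an arrowhead in $\mathbf{X}$. The subgraph induced by $\mathbf{T}$ is $G[\mathbf{T}]$.

## 2 Bandits over structural causal models

Fix a diagram $G$ and a real-valued reward $Y\in\mathbf{V}$. An arm is an intervention $do(\mathbf{x})$ with $\mathbf{X}\subseteq\mathbf{V}\setminus\{Y\}$, possibly empty. Its mean reward, assumed to exist, is $\mu_{\mathbf{x}}=\mathbb{E}[Y\mid do(\mathbf{x})]$. We put $\mu_{\mathbf{x}^*}=\sup_{\mathbf{x}}\mu_{\mathbf{x}}$. There are two reasons to discard a set of variables.

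### Property 1. Redundant arms

Part of an intervention may be irrelevant to the reward in every model.

**Definition 1 (MIS).** A set $\mathbf{X}\subseteq\mathbf{V}\setminus\{Y\}$ is a *minimal intervention set* if no $\mathbf{X}'\subsetneq\mathbf{X}$ satisfies $\mu_{\mathbf{x}[\mathbf{X}']}=\mu_{\mathbf{x}}$ for all SCMs conforming to $G$ and all $\mathbf{x}$.

### Property 2. Dominated arms

A minimal set may still be matched by a competitor in every model.

**Definition 2 (POMIS).** An MIS $\mathbf{X}$ is *possibly optimal* if, in some SCM conforming to $G$, we have $\mu_{\mathbf{x}^*}>\mu_{\mathbf{z}^*}$ for every MIS $\mathbf{Z}\neq\mathbf{X}$.

## 3 Graphical characterization of POMIS

The criterion uses a region around the reward and the inputs to that region.

**Definition 3 (Territory and border).** The *minimal unobserved-confounders' territory* $\mathsf{MUCT}(G,Y)$ is the smallest set $\mathbf{T}$ that contains $Y$ and is closed under taking children and bidirected neighbors in $G[An(Y)_G]$. The *interventional border* is $\mathsf{IB}(G,Y)=pa(\mathbf{T})_G\setminus\mathbf{T}$.

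For the rest of the paper, fix any $\mathbf{W}\subseteq\mathbf{V}\setminus\{Y\}$ and put

$$
H=G_{\overline{\mathbf{W}}}\big[An(Y)_{G_{\overline{\mathbf{W}}}}\big],\qquad
\mathbf{T}=\mathsf{MUCT}(G_{\overline{\mathbf{W}}},Y),\qquad
\mathbf{X}=\mathsf{IB}(G_{\overline{\mathbf{W}}},Y).
$$

All proofs are in Appendix A. We begin with the graph.

**Proposition 1 (Cut).**

(a) *$\mathbf{T}\cap\mathbf{W}=\emptyset$. Hence $H[\mathbf{T}]=G[\mathbf{T}]$ and $\mathbf{X}=pa(\mathbf{T})_G\setminus\mathbf{T}$.*

(b) *Every member of $\mathbf{T}$ has a directed path to $Y$ in $G[\mathbf{T}]$.*

(c) *If $\emptyset\neq\mathbf{S}\subseteq\mathbf{T}\setminus\{Y\}$, some bidirected edge of $G[\mathbf{T}]$ has exactly one end in $An(\mathbf{S})_{G[\mathbf{T}]}$.*

As long as the territory is left alone, an intervention reaches the reward only through the border. This gives two comparisons that hold in all models.

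**Proposition 2 (Dominance).** *In every SCM conforming to $G$: (a) if $\mathbf{X}\subseteq\mathbf{Z}\subseteq\mathbf{V}\setminus\mathbf{T}$, then $\mu_{\mathbf{z}}=\mu_{\mathbf{z}[\mathbf{X}]}$ for all $\mathbf{z}$; (b) $\mu_{\mathbf{w}^*}\le\mu_{\mathbf{x}^*}$.*

A single model defeats all the sets that part (a) does not cover.

**Proposition 3 (Witness).** *There is an SCM conforming to $G$, with finite domains and binary reward, in which $do(\mathbf{X}=\mathbf{0})$ has mean reward $1$, and every arm $do(\mathbf{z})$ has $\mu_{\mathbf{z}}\le 1/2$ unless $\mathbf{X}\subseteq\mathbf{Z}\subseteq\mathbf{V}\setminus\mathbf{T}$.*

For an example, take the chain $X\to V_1\to V_2\to Y$ with $V_1\leftrightarrow V_2$ and $V_2\leftrightarrow Y$, and let $\mathbf{W}=\emptyset$. The territory is $\{V_1,V_2,Y\}$ and the border is $\{X\}$. With independent fair bits $U_0,U_1,U_2$, set

$$X=U_0,\qquad V_1=(X,U_1),\qquad V_2=(V_1,U_1,U_2).$$

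The reward reads the five bits $(V_2,U_2)$. It equals $1$ if the first is $0$, the second equals the third, and the fourth equals the fifth.

| Arm | Bits read by $Y$ | Mean |
|---|---|---|
| $do(X=0)$ | $0,\ U_1,\ U_1,\ U_2,\ U_2$ | $1$ |
| no intervention | $U_0,\ U_1,\ U_1,\ U_2,\ U_2$ | $1/2$ |
| $do(V_1=00)$ | $0,\ 0,\ U_1,\ U_2,\ U_2$ | $1/2$ |
| $do(V_2=0000)$ | $0,\ 0,\ 0,\ 0,\ U_2$ | $1/2$ |

The last arm passes the test on $U_1$ by overwriting both copies, but the test on $U_2$ catches it. Prop. 1(c) guarantees such a confounder in every graph, however many variables are intervened on.

The propositions give Theorem 6 of Lee and Bareinboim [2018], together with their Props. 4 and 5.

**Theorem 4.** *For every $\mathbf{W}\subseteq\mathbf{V}\setminus\{Y\}$, the set $\mathsf{IB}(G_{\overline{\mathbf{W}}},Y)$ is a POMIS. Moreover, $\mathbf{W}$ is a POMIS if and only if $\mathsf{IB}(G_{\overline{\mathbf{W}}},Y)=\mathbf{W}$.*

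## 4 Conclusions

The characterization of POMISs rests on two observations. Under $do(\mathbf{w})$, the border is independent of the territory's exogenous variables, so choosing its value directly loses nothing. Intervening inside the territory separates two copies of some confounder, and a reward that sees all copies can detect this. The witness may use long bit strings, which the theorem permits. Appendix B, which is not part of the proof, shows how to shorten them.

---

# Supplementary Material

## Appendix A Graphical characterization of POMIS

**Proposition 1 (Cut).** *(a) $\mathbf{T}\cap\mathbf{W}=\emptyset$. Hence $H[\mathbf{T}]=G[\mathbf{T}]$ and $\mathbf{X}=pa(\mathbf{T})_G\setminus\mathbf{T}$. (b) Every member of $\mathbf{T}$ has a directed path to $Y$ in $G[\mathbf{T}]$. (c) If $\emptyset\neq\mathbf{S}\subseteq\mathbf{T}\setminus\{Y\}$, some bidirected edge of $G[\mathbf{T}]$ has exactly one end in $An(\mathbf{S})_{G[\mathbf{T}]}$.*

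*Proof.* By definition, $\mathbf{T}$ consists of the vertices reachable from $Y$ by walks in $H$ whose steps go to a child or to a bidirected neighbor.

(a) Every step ends at an arrowhead, $H$ has no arrowhead in $\mathbf{W}$, and $Y\notin\mathbf{W}$.

(b) Every vertex of $H$ has a directed path to $Y$ in $H$. If the path starts in $\mathbf{T}$, it stays there.

(c) The set $\mathbf{D}=An(\mathbf{S})_{G[\mathbf{T}]}$ omits $Y$, by (b) and acyclicity. So a walk as above from $Y$ to a member of $\mathbf{S}$ has a step from $\mathbf{T}\setminus\mathbf{D}$ into $\mathbf{D}$. That step is bidirected, because every parent in $\mathbf{T}$ of a member of $\mathbf{D}$ belongs to $\mathbf{D}$. $\square$

**Proposition 2 (Dominance).** *In every SCM conforming to $G$: (a) if $\mathbf{X}\subseteq\mathbf{Z}\subseteq\mathbf{V}\setminus\mathbf{T}$, then $\mu_{\mathbf{z}}=\mu_{\mathbf{z}[\mathbf{X}]}$ for all $\mathbf{z}$; (b) $\mu_{\mathbf{w}^*}\le\mu_{\mathbf{x}^*}$.*

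*Proof.* Let $\mathbf{U}^{\mathbf{T}}=\bigcup_{V\in\mathbf{T}}\mathbf{U}^V$. All parents of $\mathbf{T}$ lie in $\mathbf{T}\cup\mathbf{X}$. Composing the functions of $\mathbf{T}$ in topological order therefore gives one function $g$ such that

$$Y=g(\mathbf{X},\mathbf{U}^{\mathbf{T}})\quad\text{under every intervention on a set disjoint from }\mathbf{T}.\tag{1}$$

This proves (a), and shows that $\mu_{\mathbf{x}}=\mathbb{E}\,g(\mathbf{x},\mathbf{U}^{\mathbf{T}})$.

For (b), let $\mathbf{R}$ be the set of vertices of $H$ outside $\mathbf{T}$. It contains $\mathbf{X}$. It is closed under parents in $G_{\overline{\mathbf{W}}}$, since $\mathbf{T}$ is closed under children in $H$. Thus, under $do(\mathbf{w})$, the value of $\mathbf{X}$ is a function of the exogenous variables of $\mathbf{R}\setminus\mathbf{W}$. None of these is in $\mathbf{U}^{\mathbf{T}}$, or else a bidirected edge of $H$ would leave $\mathbf{T}$. So $\mathbf{X}$ and $\mathbf{U}^{\mathbf{T}}$ are independent under $do(\mathbf{w})$. Since $\mathbf{W}\cap\mathbf{T}=\emptyset$, (1) gives

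$$\mu_{\mathbf{w}}=\int \mathbb{E}\,g(\mathbf{x},\mathbf{U}^{\mathbf{T}})\;P(d\mathbf{x}\mid do(\mathbf{w}))\le\mu_{\mathbf{x}^*}.\qquad\square$$

**Proposition 3 (Witness).** *There is an SCM conforming to $G$, with finite domains and binary reward, in which $do(\mathbf{X}=\mathbf{0})$ has mean reward $1$, and every arm $do(\mathbf{z})$ has $\mu_{\mathbf{z}}\le 1/2$ unless $\mathbf{X}\subseteq\mathbf{Z}\subseteq\mathbf{V}\setminus\mathbf{T}$.*

*Proof.* Give an independent fair bit, or *coin*, to each bidirected edge of $G$ and to each variable outside $\mathbf{T}$. The arguments of a variable are its parents in $G$, the coins of its bidirected edges, and its own coin if it has one. The model thus conforms to $G$.

A variable outside $\mathbf{T}$ equals its own coin. The *record* of $V\in\mathbf{T}$ is the concatenation, in a fixed order, of its parents' values and the coins of its bidirected edges in $G[\mathbf{T}]$. Each $V\in\mathbf{T}\setminus\{Y\}$ equals its record, and its domain is the set of all bit strings of that length.

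A *route* is a directed path $S\to V_1\to\dots\to V_k=Y$ with all $V_i\in\mathbf{T}$. Its source $S$ is either a member of $\mathbf{X}$ or the coin of a bidirected edge of $G[\mathbf{T}]$ at $V_1$. Unfolding the concatenations shows that the record of $Y$ has one position for each route. We say that the route *delivers* the bit in that position. Set $Y=1$ if

- every route from $\mathbf{X}$ delivers $0$, and
- any two routes from the same edge coin deliver the same bit,

and set $Y=0$ otherwise.

Under $do(\mathbf{z})$, a route that avoids $\mathbf{Z}$ delivers the coin at its source. A route that meets $\mathbf{Z}$ delivers a constant, namely a bit of the value assigned to its last vertex in $\mathbf{Z}$. In particular, both tests always pass under $do(\mathbf{X}=\mathbf{0})$.

Suppose that $\mathbf{Z}$ meets $\mathbf{T}$. By Prop. 1(c), $G[\mathbf{T}]$ has an edge $A\leftrightarrow B$ such that $A$ is in $An(\mathbf{Z}\cap\mathbf{T})_{G[\mathbf{T}]}$ and $B$ is not. Let $U$ be its coin. By Prop. 1(b), there are a route starting $U\to A$ that meets $\mathbf{Z}$ and a route starting $U\to B$, which must avoid $\mathbf{Z}$. One delivers a constant and the other delivers $U$. They disagree with probability $1/2$, so $\mu_{\mathbf{z}}\le1/2$.

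Suppose instead that $\mathbf{Z}$ is disjoint from $\mathbf{T}$ and omits some $X\in\mathbf{X}$. Since $X$ has a child in $\mathbf{T}$, Prop. 1(b) gives a route from $X$. It avoids $\mathbf{Z}$ and so delivers $1$ with probability $1/2$. Again $\mu_{\mathbf{z}}\le1/2$. $\square$

**Theorem 4.** *For every $\mathbf{W}\subseteq\mathbf{V}\setminus\{Y\}$, the set $\mathsf{IB}(G_{\overline{\mathbf{W}}},Y)$ is a POMIS. Moreover, $\mathbf{W}$ is a POMIS if and only if $\mathsf{IB}(G_{\overline{\mathbf{W}}},Y)=\mathbf{W}$.*

*Proof.* In the model of Prop. 3, $do(\mathbf{X}=\mathbf{0})$ has mean $1$, while every arm on a proper subset of $\mathbf{X}$ has mean at most $1/2$. So $\mathbf{X}$ is an MIS. By Prop. 2(a), no MIS $\mathbf{Z}\neq\mathbf{X}$ satisfies $\mathbf{X}\subseteq\mathbf{Z}\subseteq\mathbf{V}\setminus\mathbf{T}$. Every MIS $\mathbf{Z}\ne\mathbf{X}$ therefore has $\mu_{\mathbf{z}^*}\le1/2$ in the same model, and $\mathbf{X}$ is a POMIS.

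If $\mathbf{W}=\mathbf{X}$, then $\mathbf{W}$ is a POMIS by the above. Otherwise $\mathbf{X}$ is an MIS different from $\mathbf{W}$ with $\mu_{\mathbf{x}^*}\ge\mu_{\mathbf{w}^*}$ in every model, by Prop. 2(b). So $\mathbf{W}$ is not a POMIS. $\square$

## Appendix B Variants of the witness

Neither remark is needed for Theorem 4.

**Using every argument.** Some functions in the witness ignore arguments, as the definition of a diagram allows. The theorem survives if every edge is required to matter. Give each variable a private switch that is on with probability $\varepsilon$, where $0<\varepsilon<1/(4|\mathbf{V}|)$. When it is on, the variable outputs the parity of all bits of its other arguments, padded with zeros. Every mean changes by at most $|\mathbf{V}|\varepsilon<1/4$, so the strict inequalities used in Theorem 4 persist.

**Small domains.** Concatenation can be replaced by addition, using path coefficients as in Wright [1934]. For $V\in\mathbf{T}\cup\mathbf{X}$, let $c_V$ count the directed paths from $V$ to $Y$ whose vertices after the first lie in $\mathbf{T}$. Then $1\le c_V\le2^{|\mathbf{T}|}$. Work modulo a prime $p>2^{|\mathbf{T}|}$, and make every coin a uniform residue.

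A variable $V\notin\mathbf{T}$ still equals its coin $U_V$. Each edge $e=A\leftrightarrow B$ of $G[\mathbf{T}]$, with its ends in a fixed order, contributes $c_BU_e$ to $A$ and $-c_AU_e$ to $B$. Each member of $\mathbf{T}$ outputs the sum of its parents and these contributions, except that $Y$ outputs the indicator that its sum is $0$.

Let $d_V$ count those of the $c_V$ paths that avoid $\mathbf{Z}$. Under $do(\mathbf{z})$, the sum at $Y$ is a linear function of $\mathbf{z}$ plus

$$\sum_{e=A\leftrightarrow B}(c_Bd_A-c_Ad_B)\,U_e+\sum_{X\in\mathbf{X}}d_XU_X .$$

Every term vanishes under $do(\mathbf{X}=\mathbf{0})$. In the first case of the proof of Prop. 3, $d_A<c_A$ and $d_B=c_B$, so that edge has coefficient $\pm c_B(c_A-d_A)\not\equiv0$. In the second case, $d_X=c_X\not\equiv0$. In both cases the sum is uniform, so $\mu_{\mathbf{z}}=1/p$. By Bertrand's postulate we can take $p<2^{|\mathbf{T}|+1}$, so $|\mathbf{T}|+1$ bits per variable suffice.
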